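# What Do Reach-Dependent Trembles Select? Markets, Hardness and Cycles in Locally Perturbed CFR

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sequential perturbed counterfactual regret minimization* (SPCFR) lets the tremble at each information set shrink with that set's cumulative reach probability. A player therefore errs most where he has had least practice, and his opponent influences where he practises. We ask which equilibrium this feedback selects, and answer the question in a class of two-player zero-sum signalling games. When actions are observed, SPCFR computes the equilibrium of a linear Fisher market, with reach probabilities as prices. When actions are hidden, the selection problem contains every two-action polymatrix game. Approximating a solution to any distance below the trivial 1/2 is then PPAD-hard, although the standard refinements of zero-sum games take polynomial time. Finally, the feedback can defeat the algorithm. For every power-law schedule there is a game with 19 information sets in which all cumulative reach probabilities diverge, yet the average strategy has information set regret at least 1/12 infinitely often. On the same game, every vanishing global perturbation converges to a sequential equilibrium.

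## 1 Introduction

A two-player zero-sum game often has many Nash equilibria, and they differ in how well they punish mistakes. The *extensive-form perfect equilibrium* (EFPE) of Selten (1975) and the *sequential equilibrium* (SE) of Kreps & Wilson (1982) narrow the choice by considering small trembles. Iterative algorithms for these refinements usually use one tremble size throughout the tree.

The paper *Counterfactual Regret Minimization for Sequential Equilibrium*, which we call the SPCFR paper, proposes a local rule. Its tremble at an information set is $1/(a+bQ)$, or $1/(a+b\sqrt Q)$ in its appendix, where $Q$ is the cumulative reach probability. That paper states a criterion for convergence to SE under the assumption that the current strategies converge. It leaves convergence to EFPE unresolved.

The local rule was introduced to speed up learning, but it also changes incentives. A player who steers the game into a rarely visited information set meets a less accurate opponent, and each visit wears this advantage down. So we ask: **which equilibrium is selected when mistakes become rarer with practice?**

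We isolate the effect in games where correct play always gives a draw, so that trembles alone decide the selection. We derive a condition that every limit of SPCFR must satisfy, and call its solutions *practice equilibria* (Theorem 1). With observed actions they are market equilibria, and SPCFR converges to them with no assumption on its iterates (Theorem 2). With hidden actions they are PPAD-hard to approximate (Theorem 3). One further information set turns the resulting cycles into a failure of sequential rationality (Theorem 4). In particular, SPCFR need not converge to an EFPE as the SPCFR paper defines it, and that paper's convergence assumption for SE cannot be removed.

## 2 Related Work

CFR (Zinkevich et al., 2007) runs regret matching (Hart & Mas-Colell, 2000) at every information set, and CFR+ (Tammelin, 2014) truncates negative regrets. Farina et al. (2017) add a fixed tremble. Bernasconi et al. (2022) and Ren et al. (2025) let a common tremble decrease, the latter adaptively. In these methods a player cannot influence the relative sizes of the opponent's trembles. Exploration rates that decrease with visit counts are classical in reinforcement learning (Singh et al., 2000).

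In two-player zero-sum games with perfect recall, SE (Miltersen & Sørensen, 2006) and EFPE (Farina & Gatti, 2017) take polynomial time. Ganzfried (2026) proves the same for extensive-form proper equilibrium and lists eight earlier tractable refinements. Theorem 3 shows that this tractability ends when trembles depend on reach. It uses the Pure-Circuit problem of Deligkas et al. (2022). Its mechanism resembles congestion with player-specific costs, where PPAD-hardness is known (Klimm & Warode, 2020). Other models tie trembles to the population state (Bergin & Lipman, 1996), to effort (van Damme & Weibull, 2002), or to incentives to experiment (Fudenberg & He, 2021). We know of no earlier analysis of the selection made by reach-dependent trembles.

Linear Fisher markets are solved by the convex program of Eisenberg & Gale (1959), and by dynamics such as proportional response (Birnbaum et al., 2011) and PACE (Gao et al., 2021). Our proof of Theorem 2 sums weighted regret inequalities, as Even-Dar et al. (2009) do for socially concave games. Here the payoffs depend on the whole history and tend to zero. The cycle in Theorem 4 adapts the geometrically growing phases of Shapley (1964) and Jordan (1993), whose examples are not two-player zero-sum games.

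## 3 Preliminaries

### 3.1 Test Games

A *test game* is the following zero-sum game with perfect recall.

1. Chance draws a type $k$ with probability $\pi_k>0$. Player 1 sees $k$ and chooses an action $m$.
2. Chance ends the game with payoff 0 or draws a *test* $s$, with probabilities depending on $(k,m)$.
3. Player 2 sees only $s$ and answers *right* or *wrong*. The right answer gives payoff 0. The wrong answer pays player 1 a stake $L_{km}(s)\in[0,1]$.

Write $w_{km}(s)=\pi_k\Pr(s\mid k,m)$ and $\ell_{km}(s)=w_{km}(s)L_{km}(s)$. We assume that every test has $\ell_{km}(s)>0$ for some $(k,m)$. A strategy $x=(x_{km})$ of player 1 reaches test $s$ with probability
$$p_s(x)=\sum_{k,m}x_{km}w_{km}(s).$$

The game has *observed actions* if every type's actions are the tests themselves, action $s$ leads surely to test $s$, and every type has some positive stake. We then write the stakes as $L_{ks}$.

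### 3.2 Equilibria of the Game

The *information set regret* at $I$ is the largest gain from changing the action at $I$, conditional on reaching $I$. In an SE it is zero everywhere, under beliefs that are limits of the beliefs of fully mixed profiles. A *uniform EFPE* is a limit, as $\varepsilon\to0$, of equilibria of the game in which every action must have probability at least $\varepsilon$. This is the definition of EFPE in the SPCFR paper.

In a test game, every profile in which player 2 always answers right is an SE. Selection therefore concerns only $x$.

### 3.3 Locally Perturbed CFR

Fix $a\ge1$, $b>0$ and $0<\alpha\le1$, and let
$$f(q)=\frac1{a+bq^\alpha}.$$
Rounds are numbered from 0. In round $t$, SPCFR plays at information set $I$ the distribution
$$\sigma^t=(1-\delta^t)\beta^t+\delta^t\cdot\mathrm{uniform},\qquad \delta^t=f(Q^t(I)),\qquad Q^t(I)=\sum_{\tau<t}P_{\sigma^\tau}(I),$$
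where $P_\sigma(I)$ is the reach probability. The distribution $\beta^t$ is proportional to $[R^t]_+$, and uniform if that vector is zero.

Let $v^t(m)$ be the counterfactual value of action $m$ under $\sigma^t$, and let $r^t(m)=v^t(m)-\langle\sigma^t,v^t\rangle$. Starting from $R^0=0$, all information sets update simultaneously by
$$R^{t+1}=R^t+r^t\quad\text{(RM)}\qquad\text{or}\qquad R^{t+1}=[R^t+r^t]_+\quad\text{(RM+)}.$$
All our results hold for both updates. The average $\bar\sigma^T$ is taken over rounds $t<T$, weighted by the acting player's own reach probability. For player 1 this is the plain average.

## 4 Method

### 4.1 Practice Equilibrium

If test $s$ is reached with frequency $p_s$, its error rate after $T$ rounds is about $(Tp_s)^{-\alpha}/(2b)$. This suggests the following definition.

**Definition 1 (Practice Equilibrium).** *A strategy $x$ in a test game is a practice equilibrium if $p_s(x)>0$ for every $s$, and each type $k$ uses only actions $m$ that maximize*
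$$V_{km}(x)=\sum_s\ell_{km}(s)\,p_s(x)^{-\alpha}.$$

The concept also arises without any learning algorithm. Call a profile $\sigma$ *$T$-steady* if it is a Nash equilibrium of the game in which each action at $I$ must have probability at least $f(TP_\sigma(I))/|A(I)|$. These lower bounds are held fixed when a player deviates.

**Theorem 1.** *In every test game:*

1. *$T$-steady profiles exist, and every limit point of player 1's $T$-steady strategies, as $T\to\infty$, is a practice equilibrium. In particular, practice equilibria exist.*
2. *If player 1's average strategy under SPCFR converges, its limit is a practice equilibrium.*

The proof is in Appendix A.

### 4.2 Observed Actions Give a Market

In a linear Fisher market, buyers spend their budgets on goods in unit supply. The price of a good is the total spent on it. In equilibrium, each buyer buys only goods that maximize value divided by price.

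With observed actions, maximizing $V_{ks}$ is the same as maximizing $L_{ks}^{1/\alpha}/p_s$. So $x$ is a practice equilibrium exactly when $(\pi_kx_{ks})$ is an equilibrium spending of the market with budgets $\pi_k$ and values $L_{ks}^{1/\alpha}$.

**Theorem 2.** *In every test game with observed actions, the reach frequencies $Q^t(s)/t$ of SPCFR converge to the equilibrium prices of this market. Every limit point of player 1's average strategy is a practice equilibrium.*

The proof is in Appendix B. The market is easiest to see when $\alpha=1$. A test visited with any positive frequency then produces about $(\log T)/(2b)$ errors in $T$ rounds. Errors are thus goods in fixed supply, shared among the types in proportion to their visits.

### 4.3 Hidden Actions Give General-Sum Games

In a two-action *polymatrix game*, each player's payoff is a sum of arbitrary payoffs from pairwise interactions.

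**Theorem 3.**

1. *From any two-action polymatrix game one can construct, in polynomial time, a test game whose practice equilibria correspond one-to-one to its Nash equilibria. The test game has two actions at every information set and does not depend on $a,b,\alpha$.*
2. *For every $\alpha\in(0,1]$, it is PPAD-hard to find, in such a game, a strategy $\hat x$ with $\|\hat x-x\|_\infty<1/2$ for some practice equilibrium $x$.*

The proof is in Appendix C. The constant is optimal, because the uniform strategy is within $1/2$ of every strategy. By Theorem 1, the hardness also applies to approximating a limit of $T$-steady profiles.

### 4.4 Cycles Destroy Sequential Rationality

Theorem 2 of the SPCFR paper says that divergence of all cumulative counterfactual reach probabilities suffices for convergence to SE, provided $\beta^t$ converges. The proviso is essential.

**Theorem 4.** *For every $a,b,\alpha$ there is a two-player zero-sum game with perfect recall, 19 two-action information sets and payoffs in $[0,1]$, with the following properties.*

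1. *Under SPCFR, every $Q^t(I)$ diverges, and so does the cumulative counterfactual reach probability of every decision node of either player.*
2. *The maximum information set regret of $\bar\sigma^T$ is at least $1/12$ for infinitely many $T$, and $\bar\sigma^T$ has a limit point that is not an SE. The same holds for the average of the $\beta^t$.*
3. *If the local trembles are replaced by any common sequence $\delta^t\in(0,1]$ tending to zero, the iterates converge to an SE.*

The proof is in Appendix D. Five types sit on a ring, and each bets on the test that its predecessor has given player 2 less practice at. Their averages oscillate forever. At one off-path information set, player 2 must guess the action of one of these types, and his average guess cannot keep up.

## 5 Examples

We compare the two kinds of perturbation on games with observed actions and two tests. Game A has one type, with stakes $(1,\frac12)$. Game B adds a second, equally likely type with stakes $(1,\frac14)$, which chooses the first test in every case below. The table gives the limiting strategy of the type with stakes $(1,\frac12)$. The SPCFR entries are exact consequences of Theorem 2.

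| | Uniform EFPE | SPCFR, $\alpha=1/2$ | SPCFR, $\alpha=1$ |
|---|---|---|---|
| Game A | $(1,0)$ | $(4/5,1/5)$ | $(2/3,1/3)$ |
| Game B | $(1,0)$ | $(3/5,2/5)$ | $(1/3,2/3)$ |

Game A is a perfect-information game with seven nodes, so SPCFR misses the uniform EFPE even there. Practice equilibria are still perfect in Selten's original sense, which allows unequal trembles: take error rates $\varepsilon p_s^{-\alpha}$.

## 6 Conclusion

Reach-dependent trembles define a selection principle of their own. In test games it is a market equilibrium when actions are observed, and it is as expressive as general-sum Nash equilibrium when they are hidden. The same feedback can keep perturbed CFR from converging to the set of sequential equilibria. Our constructions use exact ties, as occur in games with draws. We have not treated generic payoffs, alternating updates or discounted regrets.

## A Proof of Theorem 1

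The first lemma is the usual regret-matching bound, with a term for the trembles.

**Lemma 1.** *At an information set with $d$ actions, let $\omega_t=\max_m v^t(m)-\min_m v^t(m)$. Then*
$$\max_m\sum_{t<T}r^t(m)\le\|[R^T]_+\|_2\le\sqrt d\,\Big[\Big(\sum_{t<T}\omega_t^2\Big)^{1/2}+\sum_{t<T}\delta^t\omega_t\Big].$$

*Proof.* Both updates give $R^T\ge\sum_{t<T}r^t$. The vector $v^t-\langle\beta^t,v^t\rangle\mathbf 1$ is orthogonal to $[R^t]_+$ and has norm at most $\sqrt d\,\omega_t$. Its distance from $r^t$ is at most $\sqrt d\,\delta^t\omega_t$. Hence
$$\|[R^{t+1}]_+\|\le\big(\|[R^t]_+\|^2+d\omega_t^2\big)^{1/2}+\sqrt d\,\delta^t\omega_t.$$
Now use induction and the inequality $\sqrt{(A+B)^2+C^2}\le\sqrt{A^2+C^2}+B$ for $B\ge0$. ∎

In a test game, the right answer gains positive regret in round 0 and never loses any. The wrong answer never gains regret. So for $t\ge1$, writing $f_s^t=f(Q^t(s))$, player 2 errs at $s$ with probability $f_s^t/2$, and
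$$v_k^t(m)=\tfrac12\sum_s\ell_{km}(s)f_s^t.\tag{1}$$

Let $P_s^t=Q^{t+1}(s)-Q^t(s)\in[0,1]$. Since $f$ decreases, $P_s^tf_s^{t+1}$ is at most the integral of $f$ over $[Q^t(s),Q^{t+1}(s)]$. The differences $f_s^t-f_s^{t+1}$ sum to at most 1. Therefore
$$\sum_{t=1}^TP_s^tf_s^t\le1+\int_0^{Q^{T+1}(s)}f.\tag{2}$$

Define
$$W_T=\sum_{t=1}^Tt^{-\alpha},\qquad E_T=\sum_{t=1}^T(W_t/t)^2,\qquad G_T=\sum_{t=1}^T\sum_sf_s^t.$$
We have $E_T=o(T^{1-\alpha})$ for $\alpha<1$ and $E_T=O(1)$ for $\alpha=1$. In both cases $E_T=o(W_T)$. Implicit constants in Appendices A and B depend on the game and on $a,b,\alpha$.

**Lemma 2.** *In a test game, $G_T=O(W_T)$ and $f_s^t=O(W_t/t)$. Each type's regret over rounds $1,\dots,T$ is at most $O(E_T)$.*

*Proof.* By (2), player 1's total payoff is $O(W_T)$. Every test has a positive stake, so (1) gives $G_T=O(\max_{k,m}\sum_{t=1}^Tv_k^t(m))$.

At type $k$, the range $\omega_t$ is $O(\sum_sf_s^t)$, which is bounded, and $\delta^t=f(\pi_kt)\to0$. Also $G_T\to\infty$, since $Q^t(s)\le t$. Lemma 1 therefore bounds the regret by $o(G_T)$. So $G_T\le O(W_T)+o(G_T)$, which proves the first claim.

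Monotonicity gives $Tf_s^T\le G_T$, which proves the second. Now $\omega_t$ and $\delta^t$ are both $O(W_t/t)$, and Lemma 1 gives the third. ∎

*Proof of Theorem 1, part 1.* In a $T$-steady profile $x$ is fully mixed, so player 2 errs with the least permitted probability, $f(Tp_s(x))/2$. These error rates are continuous in $x$, and player 1's lower bounds do not depend on $x$. Kakutani's theorem, applied to player 1's constrained best replies, gives existence.

Player 1's payoff in such a profile is at most $\sum_sp_sf(Tp_s)=O(T^{-\alpha})$. Each type earns at least a fraction $1-f(T\pi_k)$ of the value of its best action. Since every test has a positive stake, each
$$T^\alpha f(Tp_s)=\frac1{aT^{-\alpha}+bp_s^\alpha}$$
stays bounded. Hence any limit point $x$ has $p_s(x)>0$ for all $s$. Along the subsequence, the action values multiplied by $2bT^\alpha$ converge to $V_{km}(x)$. An action that does not maximize $V_{km}(x)$ eventually has its least permitted probability, which tends to zero.

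*Part 2.* Let the average converge to $x$. Then $Q^t(s)/t\to p_s(x)$, so $t^\alpha f_s^t\to p_s(x)^{-\alpha}/b\in(0,\infty]$. The bound $G_T=O(W_T)$ excludes $\infty$. By (1),
$$v_k^t(m)=t^{-\alpha}\big(V_{km}(x)+o(1)\big)/(2b).$$
The weights $t^{-\alpha}$ are decreasing and not summable, so summation by parts gives $W_T^{-1}\sum_{t=1}^Tt^{-\alpha}\sigma^t_{km}\to x_{km}$. Divide the regret bound by $W_T$ and let $T\to\infty$. This gives $V_{km}(x)\le\sum_{m'}x_{km'}V_{km'}(x)$ for all $k,m$, as required. ∎

## B Proof of Theorem 2

Fix a practice equilibrium $x$ and let $p=p(x)$. Put
$$\lambda_k=\max_sL_{ks}p_s^{-\alpha}>0,\qquad\gamma_{ks}=p_s^\alpha-L_{ks}/\lambda_k\ge0.$$
Then $x_{ks}\gamma_{ks}=0$. For $t\ge1$ let $q_s^t=Q^t(s)/t$. Both $p$ and $q^t$ are positive probability vectors.

Take the regret bound of type $k$ against $x_k$, multiply it by $2/\lambda_k$, and sum over $k$. By (1) and Lemma 2,
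$$\sum_{t=1}^T\sum_sp_s^{1+\alpha}f_s^t+\sum_{t=1}^T\sum_{k,s}\pi_k\sigma^t_{ks}\gamma_{ks}f_s^t\le\sum_sp_s^\alpha\sum_{t=1}^TP_s^tf_s^t+O(E_T).\tag{3}$$

**The right side.** For $\alpha<1$, inequality (2) and Hölder's inequality bound the double sum by
$$O(1)+\sum_s\frac{p_s^\alpha\,Q^{T+1}(s)^{1-\alpha}}{b(1-\alpha)}\le O(1)+\frac{(T+1)^{1-\alpha}}{b(1-\alpha)}\le\frac{W_T}b+O(1).$$
For $\alpha=1$ the same final bound follows from $\sum_sp_s=1$ and $\int_0^{T+1}f\le1+b^{-1}\log(T+1)$.

**The left side.** Since $Q^t(s)\ge Q^1(s)>0$, we have $f_s^t=(tq_s^t)^{-\alpha}/b+O((f_s^t)^2)$. By Lemma 2 the error terms sum to $O(E_T)$. Also $(q_s^t)^{-\alpha}\ge1$, and $e^y\ge1+y$ gives
$$\sum_sp_s(p_s/q_s^t)^\alpha\ge1+\alpha\,\mathrm{KL}(p\|q^t).$$

The terms $W_T/b$ on the two sides of (3) cancel, leaving
$$\sum_{t=1}^Tt^{-\alpha}h_t=O(E_T),\qquad h_t:=\alpha\,\mathrm{KL}(p\|q^t)+\sum_{k,s}\pi_k\sigma^t_{ks}\gamma_{ks}\ge0.$$
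Hence $T^{-1}\sum_{t=1}^Th_t\to0$. For $\alpha<1$ this follows from $t^{-\alpha}\ge T^{-\alpha}$, and for $\alpha=1$ it is Kronecker's lemma.

Suppose that $\|q^t-p\|_1\ge\varepsilon$ for infinitely many $t$. Since $\|q^{t+1}-q^t\|_1\le2/t$, Pinsker's inequality gives $h_\tau\ge\alpha\varepsilon^2/8$ throughout each such interval $[t,(1+\varepsilon/4)t]$. This contradicts the vanishing averages. So $q^t\to p$.

Finally, any limit point $x'$ of the average strategy has $p(x')=p$ and $\sum_{k,s}\pi_kx'_{ks}\gamma_{ks}=0$. It is therefore a practice equilibrium. ∎

## C Proof of Theorem 3

For a type with actions $\pm$, write $z_k=x_{k+}-x_{k-}$.

**Lemma 3.** *Take $n$ equally likely types with actions $\pm$. For each test $s$, let reals $\theta_{ks}$ and an affine function $\xi_s(z)=d_s+\sum_kd_{sk}z_k$ with $d_s>\sum_k|d_{sk}|$ be given. For every small enough $c>0$ there are $C>0$ and a test game, with all $\ell_{km}(s)$ positive, such that*
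$$p_s=c\,\xi_s(z),\qquad\ell_{k+}(s)-\ell_{k-}(s)=C\theta_{ks}.$$
*If $d_{sk}=\theta_{ks}=0$, the two actions of type $k$ have the same probability and stake at $s$.*

*Proof.* Set
$$w_{k\pm}(s)=c\Big(|d_{sk}|\pm d_{sk}+\frac{d_s-\sum_l|d_{sl}|}n\Big),\qquad\ell_{k\pm}(s)=\frac C2\big(1+|\theta_{ks}|\pm\theta_{ks}\big).$$
Choose $c$ so that $\sum_sw_{k\pm}(s)\le1/n$. Then choose $C$ so that all stakes $\ell/w$ are at most 1. The identities follow by substitution. For rational data the construction takes polynomial time. ∎

*Proof of Theorem 3, part 1.* Describe a mixed profile of the polymatrix game by its mean actions $y_1,\dots,y_n\in[-1,1]$, and put $y_0=1$. Player $k$'s advantage of $+$ over $-$ has the form $\Delta_k(y)=\sum_{l=0}^nB_{kl}y_l$ with $B_{kk}=0$, and any such coefficients can occur. The Nash conditions are
$$\Delta_k>0\Rightarrow y_k=1,\qquad\Delta_k<0\Rightarrow y_k=-1.$$

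Apply Lemma 3 with tests $(l,\pm)$ for $0\le l\le n$. Take $\xi_{(l,\pm)}=2\pm z_l$, where $z_0$ is the constant 1, and $\theta_{k,(l,\pm)}=\mp B_{kl}$. The function
$$\phi(z)=\frac{(2-z)^{-\alpha}-(2+z)^{-\alpha}}{1-3^{-\alpha}}$$
is an increasing bijection of $[-1,1]$, and
$$V_{k+}-V_{k-}=Cc^{-\alpha}(1-3^{-\alpha})\,\Delta_k\big(\phi(z_1),\dots,\phi(z_n)\big).$$
All tests have positive reach. So $z$ is a practice equilibrium exactly when $(\phi(z_k))_k$ is a Nash equilibrium.

*Part 2.* A Pure-Circuit instance consists of nodes, each the output of exactly one gate. Each gate involves three distinct nodes. One must assign values in $\{0,1,\bot\}$ subject to two rules.

- **NOR**, with inputs $u,v$ and output $w$: if both inputs are 0 then $w$ is 1, and if some input is 1 then $w$ is 0.
- **PURIFY**, with input $u$ and outputs $v,w$: some output lies in $\{0,1\}$, and if $u$ lies in $\{0,1\}$ then both outputs equal $u$.

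This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Create one player per node. For a NOR gate set $\Delta_w=-1-y_u-y_v$. For a PURIFY gate set $\Delta_v=y_u+\frac12$ and $\Delta_w=y_u-\frac12$. For each node $u$, add two players $u^+$ and $u^-$ with advantages $y_u-\frac23$ and $-y_u-\frac23$. Apply part 1.

Let $\hat x$ be at distance less than $1/2$ from a practice equilibrium, and let $y$ be the corresponding Nash equilibrium. Assign 1 to $u$ if $\hat x_{u^+,+}>1/2$, assign 0 if $\hat x_{u^-,+}>1/2$, and assign $\bot$ otherwise.

If $u$ is assigned 1, then $u^+$ plays $+$ with positive probability in equilibrium, so $y_u\ge2/3$. Likewise, value 0 implies $y_u\le-2/3$, so the assignment is well defined. Conversely, $y_u=1$ forces value 1, and $y_u=-1$ forces value 0.

At a NOR gate, two inputs of value 0 give $\Delta_w\ge1/3$, and an input of value 1 gives $\Delta_w\le-2/3$. At a PURIFY gate, at least one advantage is nonzero, and both have the sign of $y_u$ when $|y_u|\ge2/3$. Every gate is therefore satisfied. ∎

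## D Proof of Theorem 4

### D.1 The Game

There are six types $0,\dots,5$. Types $1,\dots,5$ form a ring, in which the predecessor "$k-1$" of type 1 is type 5. Type 0 is a timer that starts the oscillation. Put
$$\tilde z_k=z_k\quad(1\le k\le4),\qquad\tilde z_5=z_5+z_0-1.$$
Apply Lemma 3 with $c=1/N$ and twelve tests:

- For $1\le k\le5$, test $(k,\pm)$ has $\xi=4\pm\tilde z_k$. Type $k$ has coefficient $\theta=\pm1$ on test $(k-1,\pm)$.
- Tests $U$ and $U'$ have $\xi=1$ and $\xi=2$. Type 0 has coefficients $\vartheta=f(2)/f(1)$ and $-1$ on them.

All other coefficients are zero.

Now add one information set $J$. When type 1 has led to test $U$ and the answer is wrong, chance replaces the stake, with probability $\eta\in(0,1)$, by a guessing stage. There player 2 guesses type 1's action. He pays 1 if he misses and 0 otherwise.

The game has perfect recall and $6+12+1=19$ information sets. Wrong answers remain strictly worse than right ones. The two nodes of $J$ have equal chance probabilities, so the consistent belief at $J$ is always type 1's strategy.

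Write $F(t)=f(t/N)$, and let $\delta^t=f(t/6)$ be the common tremble of the types. Let $z_k(t)$ be the mean action under $\sigma^t$, so that $|z_k(t)|\le1-\delta^t$. Let $D_k(t)=\sum_{\tau<t}\tilde z_k(\tau)$.

Multiply player 1's values and regrets by $2/C$, which does not affect play. Let $g_k(t)$ be type $k$'s resulting advantage of $+$ over $-$. For $t\ge1$,
$$g_0(t)=\vartheta f(t/N)-f(2t/N),$$
$$g_k(t)=f\Big(\frac{4t+D_{k-1}(t)}N\Big)-f\Big(\frac{4t-D_{k-1}(t)}N\Big)+\mathrm{err}_k(t)\qquad(1\le k\le5).$$
The error comes from $J$. It is zero for $k\ne1$, and $|\mathrm{err}_1(t)|\le\eta F(t)/C$. In round 0, $g_0=\vartheta-1<0$ and the other advantages vanish. We require $\eta\le C$, so that $|g_k(t)|\le2F(t)$ for $t\ge1$.

Fix $\varepsilon=0.01$. The ratio $f(2q)/f(q)$ is strictly decreasing. The ratio $[f((4-\varepsilon)q)-f((4+\varepsilon)q)]/f(q)$ is continuous and positive for $q>0$, with a positive limit at infinity. So there is $\kappa>0$, independent of $N$, such that the following hold for every $N$ and all sufficiently small $\eta$.

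- **(G0)** $g_0(t)\le0$ for $t\le N$, and $g_0(t)\ge\kappa F(t)$ for $t\ge1.01N$.
- **(G1)** Let $1\le k\le5$, $t\ge1$ and $e=\pm1$. If $eD_{k-1}(t)\le-\varepsilon t$, then $eg_k(t)>0$. If also $t\ge N$, then $eg_k(t)\ge\kappa F(t)$.

### D.2 Regret Matching Acts as a Switch

A type is *locked on $e$* at time $t$ if $R^t(-e)\le0<R^t(e)$. It then has $ez(t)=1-\delta^t$.

**Lemma 4.** *For all sufficiently large $N$, every type has the following properties.*

1. *If it is locked on $e$ at $t$ and $eg(t)\ge0$, or if $R^t=0$ and $eg(t)>0$, then it is locked on $e$ at $t+1$.*
2. *If $eg(t)\ge\kappa F(t)$ for all large $t$, then it cannot stay locked on $-e$ forever.*
3. *If it is not locked on $-e$ at a time $u\ge N$, and $eg\ge\kappa F$ on $[u,1.01u]$, then it is locked on $e$ at $u'=\lceil1.01u\rceil$.*

*Proof.* The regret increments are $r^t(e)=\sigma^t(-e)\,eg(t)$ and $r^t(-e)=-\sigma^t(e)\,eg(t)$. This proves part 1. While the type is locked on $-e$ we have $\sigma^t(-e)\ge1/2$, so part 2 follows from $\sum_tF(t)=\infty$.

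Part 3 needs two facts.

*First, a type that is not locked on $-e$ has $R(e)\ge0$.* This is clear for RM+. For RM we show by induction that $\langle\sigma^t,R^t\rangle\ge0$. Since $\langle\sigma^t,r^t\rangle=0$, the hypothesis gives $\langle\sigma^t,R^{t+1}\rangle\ge0$. As $\sigma^t$ is fully mixed, either $R^{t+1}\ge0$, or $R^{t+1}$ has one positive and one negative entry. In the second case $\sigma^{t+1}$ gives the positive entry mass $1-\delta^{t+1}/2$, which is at least its mass under $\sigma^t$. The induction continues in both cases. Thus a negative entry is always accompanied by a positive one, which proves the fact.

*Second, positive regrets are small.* Let $q=t/N\ge1$. Then $tF(t)\ge Nq^{1-\alpha}/(a+b)$. With constants depending only on $a,b,\alpha$,
$$\sum_{1\le\tau<t}F(\tau)^2\le N\int_0^qf^2=O(Nq^{1-\alpha}),$$
$$\sum_{1\le\tau<t}\delta^\tau F(\tau)\le N\int_0^qf(Ny/6)f(y)\,dy=O(N^{1-\alpha/2}q^{1-\alpha}).$$
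To verify these, split the integrals at $N^{-1/2}$ and 1. Then use $f(y)\le\min\{1,y^{-\alpha}/b\}$ and $\int_1^qy^{-2\alpha}dy\le q^{1-\alpha}/\alpha$. Lemma 1 now gives
$$\|[R^t]_+\|=O(N^{-\alpha/2})\,tF(t)\qquad(t\ge N).\tag{4}$$

In part 3, $R(e)$ is nonnegative at $u$ and increases, so $R^{u'}(e)>0$. Suppose that $R^{u'}(-e)>0$ too. Since $R(-e)$ is nonincreasing on $[u,u']$, both entries were nonnegative throughout and no truncation occurred. So $R(e)-R(-e)$ increased by at least $0.01\kappa uF(u')$. We have $u'\le2u$ and $F(u)\le2F(u')$, so this contradicts (4) for large $N$. ∎

Fix a multiple $N\ge2000$ of 100 for which Lemma 4 holds and $2\delta^t\le\varepsilon$ for $t\ge\varepsilon N$. Then fix $\eta$.

### D.3 The Oscillation

For an integer $i$, let $[i]\in\{1,\dots,5\}$ be its residue modulo 5. Say that $i$ is *on* when type $[i]$ is locked on $(-1)^i$. Define
$$X_i(t)=(-1)^iD_{[i]}(t),\qquad Y_i(t)=(1-\varepsilon)t-X_i(t).$$
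Note that $X_{i+5}=-X_i$. By (G1) and Lemma 4(1), for $t\ge1$,
$$i\text{ is on at }t\ \text{ and }\ X_{i-1}(t)\ge\varepsilon t\quad\Longrightarrow\quad i\text{ is on at }t+1.\tag{5}$$

**Lemma 5.** *There are times $T_0\ge N$ and $T_{j+1}\ge1.5\,T_j$ such that, at time $T_j$:*

- **(A)** *the indices $j-4,\dots,j$ are on;*
- **(B)** *$X_i\ge\varepsilon T_j$ for $j-4\le i<j$, and $X_j\le-0.6\,T_j$;*
- **(C)** *$Y_{j-r}\le2(2/3)^rT_j$ for $0\le r\le4$.*

*Moreover, $j-3,\dots,j$ are on throughout $[T_j,T_{j+1}]$.*

*Proof.* **The timer.** By (G0) and Lemma 4(1), type 0 is locked on $-$ at times $1,\dots,N$. Let $u_0$ be the first time from $1.01N$ on at which it is not. This time is finite by Lemma 4(2). By parts 3 and 1 of that lemma, type 0 is locked on $+$ forever from $T_0=\lceil1.01u_0\rceil$.

**The base case.** We have $\tilde z_5\le-1$ in round 0 and whenever type 0 is locked on $-$. For $t\le T_0$, at most $0.03t$ of the rounds before $t$ are of neither kind, and in those rounds $\tilde z_5\le1$. Hence
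$$D_5(t)\le-0.9t\qquad(1\le t\le T_0).$$
By (G1) and Lemma 4(1), type 1 is locked on $+$ from time 2 through $T_0$. For $2\le k\le5$, the sign of $g_k$ is exactly that of $-D_{k-1}$. By induction on $k$, type $k$ plays uniformly before time $2k$ and is locked on $(-1)^{k+1}$ from then through $T_0$. This proves (A).

For $-4\le i\le-1$, the increments of $X_i$ before $T_0$ are nonnegative, and they are at least $1-\varepsilon$ from round $\varepsilon N$ on. So $Y_i(T_0)\le\varepsilon T_0$. Together with $X_0=D_5$, this proves (B), and (C) for $r\ge1$.

From round 10 on, type 5 or type 0 is locked on $+$, so $|\tilde z_5|\le1$. In earlier rounds $|\tilde z_5|\le3$. Hence $|X_i(t)|\le t+20$ for all $i$ and $t$. This gives $Y_i(t)\le2t$ for $t\ge N$, which is the case $r=0$ of (C) for every $j$.

After $T_0$ we have $\tilde z_5=z_5-\delta^t$. So each $X_i$ changes by at most 1 per round, and it rises by at least $1-\varepsilon$ while $i$ is on. Thus $Y_i$ does not increase while $i$ is on, and increases by at most 2 in any round.

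**The inductive step.** Let $T=T_j$, and let $t_1$ be the first time $t\ge T$ with $X_j(t)>-\varepsilon t$. Before $t_1$ we have $X_{j-5}(t)\ge\varepsilon t$. By (5) and induction on time, all of $j-4,\dots,j$ stay on through $t_1$, and $X_i(t)\ge\varepsilon t$ persists for $j-4\le i<j$. In particular $X_j$ rises, so $t_1$ is finite. From
$$-\varepsilon t_1<X_j(t_1)\le-0.6T+(t_1-T)$$
we get $t_1\ge1.5T$.

Let $t_2=\lceil1.025t_1\rceil$. Let $u$ be the first time from $t_2$ on at which $j-4$ is not on, and let $T'=\lceil1.01u\rceil$. For now we allow $u=T'=\infty$.

Consider any $t\in[t_1,T']$. Within $[T,t)$, index $j-4$ can fail to be on only during $[t_1,t_2)$ and $[u,T')$. That is at most $0.05t$ rounds. By (C),
$$Y_{j-4}(t)\le2(2/3)^4T+0.1t\le\big(2(2/3)^5+0.1\big)t<0.37t,$$
and therefore
$$X_{j-4}(t)\ge0.6t\qquad(t_1\le t\le T').\tag{6}$$
By (5), (6) and induction on time, $j-3,\dots,j$ stay on through $T'$, and $X_i(t)\ge\varepsilon t$ persists for $j-3\le i<j$. Also
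$$X_j(t)\ge-\varepsilon t_1+(1-\varepsilon)(t-t_1)\ge\varepsilon t\qquad(t_2\le t\le T').$$

By (G1), on $[t_2,T']$ the advantage of type $[j+1]=[j-4]$ favours $(-1)^{j+1}$ by at least $\kappa F$. So $u$ is finite by Lemma 4(2), and $j+1$ is on at $T'$ by Lemma 4(3).

Set $T_{j+1}=T'$. We have shown (A). Property (B) follows from the bounds above and $X_{j+1}=-X_{j-4}$. Property (C) holds because $Y_{j-3},\dots,Y_j$ have not increased and $T\le\frac23T'$. ∎

### D.4 Completing the Proof

*Part 1.* The counts of all types and tests grow linearly. The reach probability of $J$ is a positive multiple of $F(t)$ for $t\ge1$, and $\sum_tF(t)=\infty$. Every decision node has counterfactual reach probability at least a positive constant times $\delta^t$, and $\sum_t\delta^t=\infty$.

*Part 2.* Let $\bar z$ be type 1's mean action in a profile. The regret at $J$ equals $|\bar z|$ times the probability of guessing the less likely action. This is a continuous function of the profile, and it vanishes at every SE.

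Take $j\equiv1\pmod5$, and put $T=T_j$ and $e=(-1)^j$. By (B), the profile $\bar\sigma^T$ has $e\bar z\le-0.6$. By Lemma 5, index $j$ is on throughout $[T,T_{j+4}]$, and $T_{j+4}\ge1.5^4T\ge5T$. So $\bar\sigma^{5T}$ has
$$e\bar z\ge\frac{-1+4(1-\varepsilon)}5>0.59.$$

Let $y$ be the probability that $\bar\sigma^T$ guesses $-e$. The averaging weights at $J$ are player 2's error rates at $U$, which are nonincreasing. So $\bar\sigma^{5T}$ guesses $-e$ with probability at least $y/5$. One of the two profiles therefore has regret at least
$$\max\Big\{\frac{1-y}2,\ \frac y{10}\Big\}\ge\frac1{12}.$$
This happens for infinitely many $j$. By compactness and continuity, some limit point has regret at least $1/12$ at $J$, and it is not an SE.

For the average of the $\beta^t$, type 1's mean changes by only $o(1)$, so $|\bar z|\ge1/2$ still holds at both times for large $j$. The weights at $J$ are nonincreasing whether they are computed from $\sigma^t$ or from $\beta^t$. The same argument applies.

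*Part 3.* With a common tremble, all tests have the same error rate in each round. Type 0 has a negative advantage in every round and locks on $-$. Types $2,\dots,5$ have zero advantage and stay uniform. Type 1 and $J$ start uniform, and each is indifferent while the other is uniform, so both stay uniform.

In the limit player 2 answers every test right, every type is indifferent, and the uniform guess is optimal for the uniform belief at $J$. The iterates are fully mixed, so their limiting beliefs are consistent. The limit is therefore an SE. ∎
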